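# A 44-Addition Lower Bound for Rank-23 3×3 Matrix Multiplication over the Integers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that every bilinear program with integer coefficients that multiplies 3×3 matrices with 23 multiplications needs at least 44 additions and subtractions. The bound covers all schemes with coefficients in $\{-1,0,1\}$ and allows cancellation. It also holds over $\mathbb F_2$, and when changes of basis invertible modulo 2 are free. The best known programs use 55 additions, or 51 with a change of basis. For 26 multiplications, with integer coefficients and no change of basis, the minimum is shown to be exactly 29 additions. The proofs use no computer search.

## 1 Introduction

Laderman's scheme multiplies 3×3 matrices with 23 multiplications and 98 additions [1]. Automated search has since removed many of these additions. Stapleton reached 60 [2], and Perminov reached 58 by combining ternary flips with common subexpression elimination [3]. Sun obtained 56 [4], and the current record is 55 [5, 6]. With a change of basis, Nielsen obtained 52 [7], and Stapleton and Perminov obtained 51 [8].

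Perminov [3] asks for a lower bound on this count. For 2×2 matrices and seven multiplications the answer is known: 15 additions are necessary [9, 10], or 12 with a change of basis [11]. For 3×3 matrices, Sidebottom [6] computes exact minima for catalogued schemes, which leaves open what an undiscovered scheme could achieve.

This work gives a bound for all integer schemes. The model is defined in Section 2.1.

**Theorem 1.** *Every bilinear program over $\mathbb Z$ or $\mathbb F_2$ for 3×3 matrix multiplication with 23 products has at least 44 additions. This remains true if changes of basis invertible modulo 2 are free.*

**Theorem 2.** *Without a change of basis, the minimum number of additions in such a program with 26 products is 29.*

The proofs use the substitution arguments of Hopcroft and Kerr [12], the view of a scheme as a linear code [13], and the transposition of linear programs [9, 14]. Wang [15] bounds by computer the ranks obtained by restricting one factor to a subspace, and the numerical bounds in Lemmas 2 and 3 may overlap with those tables. The new step is to combine such bounds with the graph of the additions. If one side of a scheme uses only nine additions, this graph has a single cycle, and every possible cycle can be excluded.

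## 2 Methodology

### 2.1 Schemes and Programs

A scheme of rank $r$ is an identity

$$AB=\sum_{t=1}^r u_t(A)\,v_t(B)\,w_t,\tag{1}$$

where $u_t,v_t$ are linear forms and $w_t$ are matrices. A *bilinear program* consists of three linear straight-line programs. Two compute the $u_t$ and the $v_t$, and the third computes $AB$ from the products. Every product is assumed to feed some output. An addition or subtraction costs one, while copying and multiplication by integer constants are free. With a change of basis, the inputs and outputs are coordinates in other bases, and the conversions are not counted.

Reversing an output program with $L$ additions gives a program with $L+9-r$ additions for the forms $C\mapsto\langle w_t,C\rangle$ [14]. The total cost is therefore

$$L_U+L_V+L_W+r-9,\tag{2}$$

where each of $L_U,L_V,L_W$ counts the additions that compute $r$ forms from nine inputs. The cyclic symmetry of $\operatorname{tr}(ABC)$ permutes the three sides, and integer programs can be reduced modulo 2. Theorem 1 thus follows from the next statement.

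**Proposition.** *In a scheme of rank at most 23 over $\mathbb F_2$, computing the forms $u_t$ from any basis takes at least 10 additions.*

From now on $\mathbb F=\mathbb F_2$.

### 2.2 Restricted Schemes

Let $M$ be the space of 3×3 matrices, and identify $v_t$ with its coefficient matrix. For $X\subseteq\mathbb F^3$, write $X\otimes\mathbb F^3$ for the matrices whose columns lie in $X$. If $N_t$ is the operator $B\mapsto v_t(B)w_t$, then (1) reads

$$A\otimes I=\sum_t u_t(A)N_t\quad\text{in }M\otimes M.$$

Here $w_t=x\alpha^T$ and $v_t=y\beta^T$ give $N_t=xy^T\otimes\alpha\beta^T$.

A scheme for a subspace $K\subseteq M$ satisfies this identity for $A\in K$. Its least possible rank is $R(K)$. Invertible row and column operations preserve schemes. Transposing $A$ exchanges the roles of $v_t$ and $w_t$, so every statement below has a transposed version.

A *block* is the upper-left 2×2 subspace, up to row and column operations. Any two blocks share a nonzero matrix. A *pencil* is a subspace of dimension 2.

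Three observations are used throughout.

- **(O1)** If the rows of the matrices in $K$ span $Y$, the span of the $v_t$ contains $Y\otimes\mathbb F^3$. The same holds for the rows $\xi^TA$, using only the products with $\xi^Tw_t\ne0$.
- **(O2)** If the $v_t$ are independent, $\xi^TA=0$ and $u_t(A)=1$, then $\xi^Tw_t=0$.
- **(O3)** Suppose there are $n$ products, all with $u_t\neq0$ on $K$, and all columns of matrices in $K$ lie in $X$. Let $\bar w_t$ be $w_t$ modulo $X\otimes\mathbb F^3$. Then
$$\dim\langle v_t\rangle+\dim\langle w_t\rangle\le n+3\dim X,\qquad \dim\langle v_t\rangle+\dim\langle\bar w_t\rangle\le n.$$

The first two follow directly from (1). The third is Sylvester's rank inequality, applied over an extension field to an $A$ with all $u_t(A)\ne0$.

The following lemmas are proved in Appendix A.

**Lemma 1.** *Over any field:*

*(a) If $\xi^TK=0$ and $\xi^Tw_t\ne0$, then product $t$ can be deleted, changing only the other $w$'s.*

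*(b) If $\xi^TK\ne0$ and $K'=\{A\in K:\xi^TA=0\}$, then $R(K)\ge R(K')+3$.*

**Lemma 2.**

*(a) Over any field, $R(K)\ge3\dim K$ if $\dim K\le3$.*

*(b) Up to row and column operations, a pencil with $R\le8$ is a row pencil $\langle E_{11},E_{12}\rangle$, its transpose, or the diagonal pencil $\langle E_{11},E_{22}\rangle$.*

*(c) If $\dim K\le2$ and a scheme has exactly $3\dim K$ products, then every $N_t$ lies in $K\otimes M$. For the diagonal pencil, three products have the form $a_{11}$ and three have the form $a_{22}$.*

**Lemma 3.**

*(a) If $\dim K=4$, then $R(K)\ge11$, with equality only for blocks.*

*(b) If $\dim K=5$, then $R(K)\ge13$, and a scheme with 13 products has 13 distinct forms $u_t$.*

*(c) Let $\dim K=5$, and let the rows and the columns of $K$ both span $\mathbb F^3$. If a scheme for $K$ has 14 products and at most 11 distinct forms $u_t$, then $K$ contains a block on which exactly 11 of the $u_t$ are nonzero.*

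**Lemma 4.** *Let $H$ be a block.*

*(a) If 12 products compute $A\otimes I$ modulo $H\otimes M$ for all $A$ in a complement of $H$, then they have at least 10 distinct nonzero forms $u_t$ there.*

*(b) If $G\notin H$ and $N_1+N_2+N_3\equiv G\otimes I$ modulo $H\otimes M$, then each $N_t$ lies in $(H+\langle G\rangle)\otimes M$.*

### 2.3 Point Configurations

The distinct nonzero forms in a program for the $u_t$, including its inputs, are its *points*. The *weight* of a point $p$ is the number of products with $u_t=p$, and it may be zero.

Each non-input point first arises as the sum of two earlier points. These three-term relations, called *lines*, form a basis of all linear relations among the points. A *configuration* is a spanning set of weighted points with such a basis of lines. In dimension $d$ with $\ell$ lines it has $d+\ell$ points. Matrices correspond to assignments of 0 and 1 to the points that satisfy every line.

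The *incidence graph* joins each line to its three points. Its components split the matrix space into a direct sum.

A *flat* is the set of all points in the span of some points, and its *rank* is the dimension of that span. Its *kernel* is the subspace on which it vanishes. The weight of a set of points is the sum of their weights. The weight of a subspace of matrices is the total weight of the points that do not vanish on it.

**Lemma 5.** *The kernel of a flat inherits a configuration. If the original configuration is connected and the flat has rank $j<d$, the inherited one has at most $d+\ell-2j$ points.*

*Proof.* Restrict the points, discard zeros and merge equal points. Every relation among the restricted points lifts to a sum of lines. Lines meeting the flat become trivial, so the other lines span the new relations. It remains to find $j$ lines that meet the flat.

Fix a root point outside the flat, and choose a basis of the flat greedily by distance from the root. Assign to each basis point the first line on a shortest path to the root. Two basis points cannot receive the same line, since their sum would be a closer point of the flat. ∎

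## 3 Structure of a Nine-Addition Side

Suppose the Proposition fails. Take a counterexample configuration with the fewest lines, so that $\ell\le9$ and there are at most 18 points. Add zero products if necessary to make the total weight 23. The analysis has three phases.

**Phase 1 (components).** By Lemmas 2 and 3, a component of dimension $d$ has weight at least $3d$, $3d-1$ or $3d-2$ when $d\le3$, $d=4$ or $d=5$, respectively. The dimensions sum to 9. Hence some component has $d\ge6$ and weight at most $3d-4$.

Suppose $d=6$. The component has at most 15 points and weight at most 14. By Lemma 3(b), the kernel of each point of positive weight has weight 13 and at least 13 points. So there are 14 points of weight one, each on at most one line, and at most one further point. The component has $\ell'\ge8$ lines, but counting incidences gives $3\ell'\le14+\ell'$. This is impossible.

The remaining cases use a *descent* inside a connected component. Suppose a kernel of dimension $d$ has weight at most $2d+k$ and fewer than $2d+k$ points. Then some point of positive weight has a kernel of weight at most $2(d-1)+k$. Indeed, if the weight equals $2d+k$, some point has weight at least two, and otherwise any point of positive weight works. Lemma 5 bounds the number of points at every step.

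For $d=7$, descent with $k=3$ reaches dimension 5 with weight at most 13 and at most 12 points. This contradicts Lemma 3(b). So the configuration is connected, apart from at most one isolated point.

**Phase 2 (weights of flats).** First, *no block has weight 11*.

Suppose $H$ is such a block. By Lemmas 1(a) and 3(a), its 11 products lie in $H\otimes M$. By Lemma 4(a), the other 12 products occupy at least 10 points. These points span the five-dimensional annihilator of $H$, and so define a flat $\Phi$.

The configuration on $H$ is connected, since otherwise its weight would be at least 12. It therefore has at least three lines and seven points. At most eight points lie outside $\Phi$. A line meeting $\Phi$ in exactly one point identifies two outside points on $H$, so there is at most one such line.

- If there is none, the common kernel of the outside points has dimension 5 and weight 12. This contradicts Lemma 3(b).
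- If there is one, let $z$ be its point in $\Phi$. Then $\Phi$ has exactly 10 points, so $z$ has positive weight. The span of the outside points meets the span of $\Phi$ in $\langle z\rangle$. Their common kernel thus has dimension 4 and weight at most 11. It is a block meeting $H$ only in zero, which is impossible.

Next, suppose there is an isolated point, or a flat of rank $j\le4$ and weight above $2j$. The flat may be taken to be spanned by points of positive weight. Apply descent with $k=4$, starting from the eight-dimensional component if there is one and from the kernel of the flat otherwise.

This gives a flat of rank 4, spanned by points of positive weight, whose kernel $K$ has weight at most 14 and at most 11 points. By Lemma 3(b), $K$ has weight exactly 14. By Lemma 3(c) and the exclusion of blocks, $\xi^TK=0$ for some $\xi\ne0$, up to transposition.

Lemmas 1(a) and 3(b) now force $\xi^Tw_t=0$ for all 14 products of $K$. The other nine products therefore compute $\xi^TAB$ alone. By (O1) and (O2), their forms vanish whenever $\xi^TA=0$. They span at most three dimensions instead of four, a contradiction.

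So the configuration is connected, and flats of rank $j\le4$ have weight at most $2j$. With Lemma 2(a), Lemma 3(a) and the exclusion of blocks, every flat of rank $j$ satisfies

$$\text{weight}\le\max(2j,\;3j-4).\tag{3}$$

In particular, kernels of dimension $d\le5$ have weight at least $3d$.

**Phase 3 (the cycle).** A *branch* at a point is a union of subtrees of the incidence graph hanging from that point, with the point itself excluded. If a branch has $j$ lines, the matrices supported on it form a kernel of dimension $j$. Its weight is therefore at least $3j$ when $j\le5$. The branch and its root span at most $j+1$ dimensions, so (3) excludes $j=3,4,5$.

A minimal branch with at least three lines consists of at most two smaller branches and at most one more line, so it has at most five lines. Hence every branch has at most two lines.

The graph is consequently not a tree. So $\ell=9$, there are 18 points, and there is exactly one cycle. By minimality, no leaf has weight zero.

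Divide the configuration into elements that alternate around the cycle.

- A *vertex* is a point of the cycle with its full branch.
- A *link* is a line of the cycle with its third point, called its *leg*, and the full branch of the leg.

For any union of elements, define

$$\sigma=\text{weight}-\#\text{points},\qquad \delta=\#\text{lines}-\sigma.$$

Both are additive, and the whole configuration has $\sigma=5$ and $\delta=4$. An element with $j$ branch lines has weight between $3j$ and $2j+2$. This leaves the following types, with vertices in lower case and links in upper case.

| Type | $\mathsf h$ | $\mathsf t$ | $\mathsf b$ | $\mathsf s$ | $\mathsf c$ | $\mathsf d$ | $\mathsf D$ | $\mathsf L$ | $\mathsf C$ | $\mathsf T$ | $\mathsf B$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $j$ | 0 | 1 | 2 | 0 | 1 | 0 | 0 | 0 | 1 | 1 | 2 |
| weight | 0 | 3 | 6 | 1 | 4 | 2 | 2 | 1 | 4 | 3 | 6 |
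| $\sigma$ | −1 | 0 | 1 | 0 | 1 | 1 | 1 | 0 | 1 | 0 | 1 |
| $\delta$ | 1 | 1 | 1 | 0 | 0 | −1 | 0 | 1 | 1 | 2 | 2 |

An *arc* is a run of consecutive elements that begins and ends with a vertex and omits some link. An arc with $n$ lines has $2n+1$ points and rank at most $n+1$. By (3), it has $\sigma\le\max(1,n-2)$. Therefore

$$\text{every arc with }\delta\le1\text{ has }\sigma\le1.\tag{4}$$

*Type $\mathsf d$ does not occur.* Otherwise open the cycle at such a vertex and count it at both ends. This gives vertices $p_0,\dots,p_m$ and totals $\delta=3$, $\sigma=6$. Let $p_i$ be the first vertex at which the running total of $\delta$ is at least 2.

If $i<m$, the sequence splits into five pieces: the arc up to $p_{i-1}$, a link, $p_i$, a link, and the arc from $p_{i+1}$. Both arcs have $\delta\le1$, so the total $\sigma$ is at most 5. If $i=m$, there are only three pieces. Both cases contradict $\sigma=6$.

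Call the vertices $\mathsf h,\mathsf t,\mathsf b$ *cuts*, written $*$. Let $k$ be the number of cuts and $\lambda$ the number of other vertices.

*One has $\lambda\ge3$.* Let $J$ be the number of branch lines in vertices, and $z$ the number of links of type $\mathsf L$ or $\mathsf T$. Summing $\sigma$ gives $\lambda+J=5+z$.

The legs sum to zero. Hence the points of all links have rank at most $8-J$, and their weight is $23-\lambda-3J$. By (3), either $\lambda\ge3$ or $\lambda+J\ge7$.

If $\lambda\le2$, then $z\ge2$, and $\delta=4$ gives $k\le2$. Since $J\le2k+\lambda$, this forces $k=\lambda=2$, two links $\mathsf L$, two links $\mathsf D$, and $J=5$. Three vertices then have $\sigma=1$ and the fourth has $\sigma=0$. One link $\mathsf D$ has an end that is not a cut, and this link with its two ends violates (4).

A *plateau* is a maximal arc made of $\mathsf s$, $\mathsf c$ and $\mathsf D$. By (4) it is $\mathsf s$, $\mathsf c$ or $\mathsf{sDs}$. Since $\lambda\ge3$, there are at least two plateaus, and if there are exactly two, one is $\mathsf{sDs}$. The runs between plateaus are *steps*, and each has $\delta\ge1$. Two consequences of (4) are needed.

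- **(R1)** A step with $\delta=1$, together with both adjacent plateaus, has $\sigma\le1$.
- **(R2)** A plateau together with an adjacent pair $\mathsf D*$ has $\sigma\le1$.

Write $\mathsf X$ for $\mathsf L$ or $\mathsf C$. The steps with $\delta=1$ are $\mathsf X$ and $\mathsf{D{*}D}$. Up to reversal, those with $\delta=2$ are a single link, $\mathsf{D{*}X}$ and $\mathsf{D{*}D{*}D}$. By (R2), these last three have $\sigma$ at most 1, 2 and 3. The values of $\delta$ on the steps partition 4, which gives four cases.

1. **$(1,1,1,1)$.** By (R1) the total $\sigma$ is at most 4, a contradiction.
2. **$(2,1,1)$.** The long step has $\sigma\le3$ and the rest has $\sigma\le2$. Equality forces the long step to be $\mathsf{DtDtD}$, all plateaus to be $\mathsf s$, and each short step to be $\mathsf C$ or $\mathsf{DhD}$.
3. **$(2,2)$.** One plateau is $\mathsf{sDs}$. Let the other have $\sigma=a\in\{0,1\}$. By (R2), each step has $\sigma\le2-a$. So $a=0$, and each step, read from the plateau $\mathsf s$, is $\mathsf{DtC}$ or $\mathsf{DtDhD}$.
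4. **$(3,1)$.** One plateau is $\mathsf{sDs}$. By (R1), the short step is $\mathsf L$ and the other plateau is $\mathsf s$. The long step has $\sigma=4$, so it contains at least two cuts. Read from $\mathsf s$, the shapes $\mathsf{X{*}D{*}D}$ and $\mathsf{D{*}X{*}D}$ have $\sigma\le3$ by (R2). The other two shapes reach 4 only as $\mathsf{DtDbC}$ and $\mathsf{DtDbDhD}$.

Two families remain.

- **Family I.** There are three vertices $\mathsf s$ and two vertices $\mathsf t$, and all other vertices are $\mathsf h$. There are at least five links, each of type $\mathsf D$ or $\mathsf C$.
- **Family II.** The cycle reads $\mathsf{s\,D\,t\,D\,b\,Y\,s\,D\,s\,L}$, where $\mathsf Y$ is $\mathsf C$ or $\mathsf{DhD}$.

## 4 The 44-Addition Bound

In Family I, take the points of all links. In Family II, take the points of the arc $\mathsf{sDtDb}$. In both cases they have weight 14 and rank at most 6. Their kernel $K$ therefore has dimension 3 and weight 9. Its products have five distinct forms, which lie on two lines through a common point:

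$$u_1,\quad u_2,\quad u_1+u_2,\quad u_3,\quad u_1+u_3.$$

*The space $K$ lies in a block.* Otherwise, up to transposition, its rows span $\mathbb F^3$. The nine $v_t$ then form a basis, and the dual basis $B_t$ satisfies $AB_t=u_t(A)w_t$ on $K$. A nonzero column $b_t$ of $B_t$ gives $Ab_t=u_t(A)x_t$ with $x_t\ne0$.

The vectors $b_1,b_2,b_3$ belonging to $u_1,u_2,u_3$ are independent. Expanding in this basis the vectors belonging to $u_1+u_2$ and $u_1+u_3$ gives $x_1=x_2=x_3=x$. So all columns of $K$, and hence of all nine $w_t$, lie in $\langle x\rangle$.

Working modulo $x$ removes these nine products. This leaves 14 products for the six-dimensional space of 2×3 matrices. Two of them share a form, because there is a link $\mathsf D$ among the points taken. So some five-dimensional subspace has $R\le12$, contrary to Lemma 3(b).

Take the block $H\supset K$ to be the upper-left one. By Lemmas 1(a) and 2(a), the nine products of $K$ lie in $H\otimes M$. They contribute nothing to the third row or the third column.

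**Family I.** Define *routes*, each of weight 2, as follows.

- In a link $\mathsf D$, the leg is a route.
- In a link $\mathsf C$ with leg weight 0 and leaf weights 2, 2, the leg with either leaf is a route.
- In a link $\mathsf C$ with leg weight 1 and leaf weights 1, 2, the leg with the lighter leaf is a route. Let $E$ be the matrix supported on the two leaves. It has weight 3, so it has rank one, and the product on the lighter leaf lies in $E\otimes M$.

Fix a route $\rho_0$. For each route $\rho$, choose a matrix $A_\rho$ whose support in the links is the symmetric difference of $\rho$ and $\rho_0$. The matrices $A_\rho$ and $E$ span $M/K$.

There are at least five links, so the $A_\rho$ span at least four dimensions modulo $K$ and at least three modulo $H$. Up to transposition, their third rows $y_\rho$ therefore span a space $Y$ of dimension at least 2.

If $\dim Y=3$, take four routes with affinely independent $y_\rho$. Their eight products compute a three-dimensional space of third rows, contrary to (O1). So $\dim Y=2$.

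Every route now belongs to a triple with affinely independent $y_\rho$. By (O1), the six $v_t$ of such a triple lie in $Y\otimes\mathbb F^3$. In particular, the rows of every $E$ lie in $Y$. Thus the third row of every matrix in $M$ lies in $Y$, a contradiction.

**Family II.** Define the following objects by their supports.

- $S$ is the pencil supported on the branch of $\mathsf b$.
- $E$ is supported on the two leaves of $\mathsf t$.
- $G$ is supported on the leg of $\mathsf L$, the first vertex $\mathsf s$, and the leg $p$ of the first link $\mathsf D$.
- $Z$ equals 1 on all cycle points and 0 on all links. It equals 1 on the lighter leaf of $\mathsf t$, and is extended in any way over the branch of $\mathsf b$.

These supports show that $K,S,E,G,Z$ span eight dimensions.

Suppose $G\in H$. Then $H$ has a complement inside $\ker p$. That complement is computed modulo $H\otimes M$ by the 12 products of the arc $\mathsf{sDtDb}$ outside $p$. They have at most eight distinct forms, contrary to Lemma 4(a). So $G\notin H$.

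Put $\Omega=H+S+\langle G\rangle$, a space of dimension at most 7. By Lemma 4(b), the product on the first $\mathsf s$ lies in $\Omega\otimes M$. By Lemma 2(c), so do the products on the branch of $\mathsf b$. The product on the lighter leaf of $\mathsf t$ is $E\otimes\pi$, with $\pi$ of rank one. Evaluating the scheme at $Z$ gives

$$Z\otimes I\equiv E\otimes\pi\pmod{\Omega\otimes M}.$$

Since $I$ and $\pi$ are linearly independent, both $Z$ and $E$ lie in $\Omega$. Then $\dim\Omega\ge8$, a contradiction.

This proves the Proposition. By (2), a program with 23 products has at least $3\cdot10+14=44$ additions, which is Theorem 1. ∎

## 5 The Exact Count at Rank 26

For the upper bound, apply Winograd's 15-addition form of Strassen's algorithm (see [9]) to one 2×2 subproduct. Compute the other 19 products directly. Four outputs need one more addition and five outputs need two, so the total is 29.

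For the lower bound, (2) shows that it suffices to prove that each side needs four additions. Suppose one side has at most three. Its components have dimension at most 4, and one has weight below three times its dimension. This component is a coordinate block of weight 11.

Its graph is a tree with three lines and seven points, four of which are matrix entries. All weights are at most 2, by Lemma 2(a). A matrix supported on two leaves of one line therefore has rank one.

The aim is to find a point $z$ of the form $A\mapsto\xi^TA\eta$ whose kernel is a direct sum of spaces $S_i$ with disjoint supports. Each $S_i$ will be a row pencil, a column pencil, or the span of a rank-one matrix.

- **The three lines share a point.** Call it $z$, and take the $S_i$ supported on the three pairs of leaves. Either $z$ is a matrix entry, or one pair consists of two entries. In the second case the sum of the two matrix units has rank one. The entries then share a row or column, and their sum $z$ has the required form.
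- **The three lines form a path.** For each end line, take the pencil supported on that line and the middle leaf. The two weights sum to at most 13, so one pencil $S_1$ has weight 6. Two of its forms have weight 1 or 2, so it is not diagonal by Lemma 2(c). Let $z$ be the inner point of the other end line, and let $S_2$ be supported on that line's leaves. Since $z$ vanishes on a row or column pencil of the block, it has the required form.

Let $S_i$ have weight $3\dim S_i+e_i$. The weight of $z$ is then $2-\sum e_i$. By (O1) and (O3), over the products of $S_i$, either the vectors $\xi^Tw_t$ or the vectors $\eta^Tv_t$ span at most $e_i$ dimensions. For $A$ with $z(A)=1$, the identity

$$I=\sum_t u_t(A)\,(\xi^Tw_t)^T(\eta^Tv_t)$$

therefore has a right-hand side of rank at most 2. This contradiction proves Theorem 2. ∎

## 6 Discussion

For integer programs, the minimum number of additions now lies in the following ranges.

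| Setting | Lower bound | Upper bound |
|---|---|---|
| Rank 26, no change of basis | 29 | 29 |
| Rank 23, no change of basis | 44 | 55 [5, 6] |
| Rank 23, change of basis invertible modulo 2 | 44 | 51 [8] |

No search over ternary schemes can remove more than 14 of the 58 additions in [3], whichever flips and elimination rules it uses. The total number of scalar operations at rank 23 is at least 67.

The bound 44 is not claimed to be tight. With ten additions on one side, a connected incidence graph has two independent cycles, so Phase 3 would need a new analysis. The proof also relies on reduction modulo 2 and on bilinearity. It does not cover schemes that divide by 2 or algorithms that use commutativity of the entries.

## 7 Conclusion

This work showed that each of the three sides of a rank-23 integer scheme needs at least ten additions. This gives 44 additions in total, within seven of the best construction with a change of basis. At rank 26 without a change of basis, the same tools give the exact value 29. Proving that every side needs eleven additions would raise the rank-23 bound to 47.

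## Appendix A: Proofs of the Rank Lemmas

**Lemma 1.** If $\xi^TK=0$, the three coordinates of $\sum_t u_t(A)v_t(B)\,\xi^Tw_t=0$ are linear relations among the products. Solving one for product $t$ gives (a). In (b), the vectors $\xi^Tw_t$ span three dimensions. On $K'$, any three products with independent $\xi^Tw_t$ can therefore be eliminated. ∎

**Lemma 2.** (a) Observation (O1) suffices unless $K$ is a hyperplane of a block. Such a hyperplane is equivalent to $\{a_{21}=0\}$ or $\{a_{11}=a_{22}\}$. Both contain the Jordan pencil $\langle E_{11}+E_{22},E_{12}\rangle$, whose trilinear form is

$$a\,(b_1\cdot c_1+b_2\cdot c_2)+a'\,b_2\cdot c_1,$$

with $b_i,c_i$ vectors of length three. Substituting for $b_1$ kills three products, and substituting for $c_2$ kills three more. Setting $a=0$ leaves a form of rank 3. So the Jordan pencil has $R\ge9$.

(b) By (O1) the pencil lies in a block. If it is not a row or column pencil, it contains an invertible 2×2 matrix. It is then diagonal, Jordan, or a copy of $\mathbb F_4$. In the last case each of its three nonzero matrices needs six products, and each product serves at most two of them. So $R\ge9$ in the last two cases.

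(c) For a single matrix or a row pencil, use (O1) and (O2). For the diagonal pencil, all six forms must equal 1 on $E_{11}+E_{22}$. Each is thus $a_{11}$ or $a_{22}$, and the one-dimensional case applies twice. ∎

**Lemma 3(a).** A block has $R=11$, because multiplying a 2×2 matrix by a 2×3 matrix over $\mathbb F_2$ requires exactly 11 products [12].

Suppose $K$ is not a block and $R(K)\le11$. Up to transposition, its rows span $\mathbb F^3$. By Lemmas 1(b) and 2(a), no space $\xi^TK$ or $K\eta$ has dimension 1, even over $\mathbb F_4$.

First reduce to 2×3 matrices. Suppose the columns of $K$ span $\mathbb F^3$, and that $K$ meets $x\otimes\mathbb F^3$ nontrivially for every $x\ne0$. Then $K=\langle e_1y_1^T,e_2y_2^T,e_3y_3^T,A\rangle$, where row $i$ of $A$ is not in $\langle y_i\rangle$. A matrix $(e_i+e_j)y^T\in K$ cannot involve $A$, so all $y_i$ are equal. Then $\eta\perp y_1$ gives $\dim K\eta\le1$, a contradiction.

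So $K$ maps injectively to the 2×3 matrices modulo some $x$. The image still has rows spanning $\mathbb F^3$ and $R\le11$. Replace $K$ by this image, and take a scheme with 11 products.

The code $\{(v_t(B))_t\}$ has length 11 and dimension 9. It has no word of weight one, since $A\mapsto AB$ has rank at least 2 for $B\neq0$. Its parity-check columns therefore fall into the three nonzero classes of $\mathbb F^2$. Two products $t,t'$ of one class give a matrix $B\ne0$ with

$$AB=u_t(A)w_t+u_{t'}(A)w_{t'}.$$

Suppose $B$ has rank at least 2. The map $A\mapsto AB$ has rank at most 2 on $K$, so there are $A_1,A_2$ with $K\eta=\langle A_1\eta,A_2\eta\rangle$ for all $\eta$ in the column space of $B$. The quadratic form $\det(A_1\eta,A_2\eta)$ has a nontrivial zero there over $\mathbb F_4$. This gives $\dim K\eta=1$, which was excluded.

Hence $B=\eta\beta^T$, and $w_t,w_{t'}$ span $\{x\beta^T:x\in\mathbb F^2\}$. So $\beta$ is constant on each class. A class of size $c$ gives $c-1$ independent matrices $\eta\beta^T$, so $c\le4$. The sizes are therefore 4, 4, 3.

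The three vectors $\beta$ are independent, because the $w_t$ span all 2×3 matrices. Take $\alpha\ne0$ orthogonal to the two vectors of the large classes. Then three products compute $AB\alpha$. This is impossible, since their forms must span the four-dimensional dual of $K$. ∎

**Lemma 3(b).** If the statement fails, some hyperplane of $K$ has $R\le11$ and is a block. Lemma 1(b) then gives $R(K)\ge14$, a contradiction. ∎

**Lemma 3(c).** Suppose first that $K$ contains a block $H$, annihilated by $\xi$ on the left and $\eta$ on the right. Eliminate on $H$ three products with independent $\xi^Tw_t$. The remaining 11 form an optimal scheme, so they have $\eta^Tv_t=0$ by Lemma 1(a).

The three eliminated products thus compute $A\eta\otimes I$ alone. This operator has rank 3 for $A\in K\setminus H$ and is zero on $H$. Their three forms therefore vanish on $H$, as required.

Now suppose $K$ contains no block. By Lemmas 1(b) and 3(a), every form carries at most two products, and $\dim\xi^TK$ and $\dim K\eta$ are at least 2 for all nonzero $\xi,\eta$.

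Choose three forms that carry two products each. They are independent by Lemma 2(a). Let $A_1,A_2,A_3$ be dual to them, and let the pencil $S$ be their kernel. Let $T$ be the other eight products, and $T_0\subseteq T$ those whose forms are nonzero on $S$. Then $6\le|T_0|\le8$, and Lemma 2(b) applies to $S$.

For $\xi\neq0$ with $\xi^TS=0$, put $y_i=A_i^T\xi$ and $V_\xi=\langle v_t:t\in T,\ \xi^Tw_t\ne0\rangle$. Only two products outside $T$ contribute to $A_i$. By (O1):

$$V_\xi\text{ meets }y_i\otimes\mathbb F^3\text{ nontrivially whenever }y_i\ne0.\tag{5}$$

At least two of the $y_i$ are independent, so $\dim V_\xi\ge2$.

*Row pencil.* Let $S=\{xy^T:y\in Y\}$, and use bars for reduction modulo $x$. By (O1) and (O3), the space $\bar W=\langle\bar w_t:t\in T\rangle$ has dimension at most 2. Equality requires the $v_t$ of $T_0$ to span exactly $Y\otimes\mathbb F^3$.

Each $\bar A_i\otimes I$ has rank at most 4, so $\bar A_i$ has rank at most one. No nonzero $\xi\perp x$ annihilates two of the $A_i$. Hence their column spaces are spanned by three distinct nonzero vectors $\bar x_i$. The space $\bar W$ meets every $\bar x_i\otimes\mathbb F^3$ nontrivially, so it has dimension 2, with one nonzero vector in each.

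For $\eta\perp Y$ it follows that $\eta^Tv_t=0$ on $T_0$. The transposed version of (5) then gives $|T\setminus T_0|=2$, and (O3) gives $\bar w_t=0$ on $T_0$. Some nonzero $\xi\perp x$ annihilates one of the two remaining $w_t$. Then $\dim V_\xi\le1$, a contradiction. A column pencil is excluded by transposition.

*Diagonal pencil with $|T_0|=6$.* Deleting row 2 removes the three products of $E_{22}$, so the image of $K$ has $R\le11$. This image is not a block, since $\dim K\eta\ge2$ for all $\eta\neq0$. It therefore has dimension at most 3. So $K$ contains a pencil supported on row 2, and likewise one supported on row 1. Then $\dim e_3^TK\le1$, a contradiction.

*Diagonal pencil with $|T_0|\ge7$.* Put $\xi=\eta=e_3$. By (5) and its transpose, $T_0$ contains products with $\xi^Tw_t\ne0$ and products with $\eta^Tv_t\ne0$. Both spans in (O3) thus have dimension at least 7. Hence $T_0=T$ and both have dimension exactly 7.

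Group the products of $T$ into classes by their forms on $S$. The $v_t$ satisfy a single relation. Since $\xi^TS=0$, its support is exactly the set of products with $\xi^Tw_t\ne0$. These products lie in one class $P$ and share one value of $\xi^Tw_t$. Symmetrically, the relation among the $w_t$ lies in one class $P'$.

Sum the operators $N_t$ within each class. The sums over $P$ and $P'$ have rank at most $|P|-1$ and $|P'|-1$. If $P=P'$, the rank is at most $|P|-2$, because the row space of the sum also satisfies $\eta^Tv=0$. The ranks thus total at most 6. By Lemma 2, these bounds are equalities, and each class sum is $E_{11}\otimes I$, $E_{22}\otimes I$ or zero.

If $P\ne P'$, the $v_t$ of $P$ span $e_j\otimes\mathbb F^3$ or zero, contrary to (5). If $P=P'$, then (5) forces $|P|=5$, and the $v_t$ of $P$ span $e_j\otimes\mathbb F^3+\langle y\beta^T\rangle$ for some $y,\beta$. All $y_i$ then lie in $Y=\langle e_j,y\rangle$.

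Modulo the single value of $\xi^Tw_t$ on $T$, the two products belonging to $A_i$ compute $\xi^TA_iB$ alone. If $y_i\ne0$, their $v_t$ therefore lie in $y_i\otimes\mathbb F^3$. So a nonzero $\eta'\perp Y$ annihilates at least $5+4$ of the 14 matrices $v_t$. But $\dim K\eta'\ge2$ requires six surviving products, a contradiction. ∎

**Lemma 4.** Take $H$ to be the upper-left block. Congruence modulo $H\otimes M$ means that the identities for the third row and the third column hold exactly.

(a) Use $a_{31},a_{32},a_{33},a_{13},a_{23}$ as coordinates on the complement. A product whose form is zero may be replaced by a zero product on an existing form. Let $\Pi_r$ and $\Pi_c$ be the spans of the entries of the third row and the third column. A nonzero form other than $a_{33}$ has *row type* if it lies in $\Pi_r$, *column type* if it lies in $\Pi_c$, and is *mixed* otherwise.

Suppose two distinct forms carry at least four products together. Their three-dimensional kernel is computed by at most eight products. By (O1), its third rows and its third columns span spaces $Y$ and $X$ of dimension at most 2. So the span of the two forms meets both $\Pi_r$ and $\Pi_c$.

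This span does not contain $a_{33}$. Indeed, up to transposition $\dim Y=2$ and $X\ne0$. If $a_{33}$ vanished on the kernel, the span of the eight $v_t$ would contain $Y\otimes\mathbb F^3$, whose matrices have zero third row. It would also project onto all third rows, and so have dimension at least 9. The two forms therefore span $\{0,\rho,\kappa,\rho+\kappa\}$, with $\rho$ of row type and $\kappa$ of column type.

If a form $\tau$ carried three products, this would apply to $\tau$ and every other form. All forms would then lie in $\langle\tau\rangle+\Pi_c$, in $\langle\tau\rangle+\Pi_r$, or in one space $\langle\rho,\kappa,a_{33}\rangle$. This is impossible, since they must span five dimensions.

So if there are at most nine distinct forms, three of them carry two products each. Their types differ pairwise. They are $\rho$, $\kappa$, and either $\rho+\kappa$ or $\rho+\kappa+a_{33}$.

The kernel of $\rho,\kappa,a_{33}$ is spanned by a matrix $A$ with zero third column and a matrix $A'$ with zero third row. The other six products compute both. By the dimension count above, their $v_t$ are independent. By (O2), the products used by $A'$, of which there are at least three, have $e_3^Tw_t=0$. The remaining three compute the third row $y$ of $A$, so their $v_t$ lie in $y\otimes\mathbb F^3$.

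Now take a matrix with $\rho=\kappa=0$ and $a_{33}=1$. Its third row is nonzero modulo $y$, but only two more products are available to compute it. This contradicts (O1).

(b) Up to transposition, the third row $y$ of $G$ is nonzero. By (O1), $v_t=y\beta_t^T$ with independent $\beta_t$. If $y_3=1$, the third-column identity puts each $w_t$ in $Ge_3\otimes\mathbb F^3$. Then $N_t\in Ge_3y^T\otimes M$, and $Ge_3y^T\equiv G$ modulo $H$. If $y_3=0$, then $Ge_3=0$ and $G\equiv e_3y^T$ modulo $H$. Each $N_t$ then lies in $(H+\langle e_3y^T\rangle)\otimes M$. ∎
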